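# Superlinear and Quadratic Lower Bounds for Two Classes of Pivoting Algorithms under Sign-Invariant Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Todd proved that the lexicographic Lemke algorithm takes at most a quadratic expected number of steps under every nondegenerate sign-invariant distribution. We give lower bounds in this model for two classes that contain his algorithm.

The first class consists of almost-complementary algorithms that keep $z\ge0$ and read tableau minors of bounded order, with exact signs but small relative errors. On one distribution of positive definite problems, all of them need $\Omega(n^{4/3}/\log^{5/3}n)$ steps, whatever their pivot rule, memory or randomization.

The second class consists of parametric methods that follow a curve of nonnegative relaxations. The curve may depend arbitrarily on the matrix, and on the other data through a small linear number of bits. These methods need $\Omega(n^2)$ steps for complementarity problems and $\Omega(\min(m,p)^2)$ steps for $m\times p$ linear programs. Thus Todd's algorithm is optimal in this class up to a constant factor.

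**Key words:** Average running time, lower bounds, Lemke's algorithm, active set methods, linear programming, linear complementarity problem.

## 1. Introduction

We study the average number of pivots needed for the linear complementarity problem $(q,M)$ of dimension $n$:
$$w=Mz+q,\qquad w\ge0,\quad z\ge0,\quad w^Tz=0. \tag{1}$$
The linear program $\max\{c^Tx: Ax\le b,\ x\ge0\}$, with $A$ of size $m\times p$, is the case $n=m+p$ and
$$q=\begin{pmatrix}b\\-c\end{pmatrix},\qquad M=\begin{pmatrix}0&-A\\A^T&0\end{pmatrix},\qquad z=\begin{pmatrix}y\\x\end{pmatrix}. \tag{2}$$

Todd [15] analyzed Lemke's algorithm [12] with the artificial vector $(\delta^n,\dots,\delta)^T$. For nondegenerate data whose distribution is invariant under sign changes, he bounded the expected number of steps by $n(n+1)/4$ for (1) and by $O(\min(m,p)^2)$ for (2). One may hope that a better pivot rule, or an artificial vector adapted to the matrix, gives a linear bound under the same assumptions. We prove two results against this hope.

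Theorem 1 concerns pivot rules for (1). The algorithm starts at $z=0$ and moves through almost-complementary points with $z\ge0$. In each tableau it reads all minors of order at most $r$, to an arbitrarily fine but fixed relative precision. It is otherwise unrestricted. We construct a distribution of symmetric positive definite problems on which every such algorithm needs $\Omega(n^{4/3}/\log^{5/3}n)$ steps. Yet almost every one of these problems has a permitted path of at most $n$ steps.

Theorem 2 concerns methods that track the solution of $(q+d(t),M)$ as $d(t)\ge0$ moves to zero along a curve. For each matrix, the method may prepare $e^{\gamma\mu}$ curves and use whichever is best for the given $q$. Here $\gamma$ is a small constant, and $\mu=n$ for (1) and $\mu=\min(m,p)$ for (2). We construct distributions on which it still needs $\Omega(\mu^2)$ steps, except with exponentially small probability.

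The closest earlier result is due to Adler and Megiddo [2]. Like Adler, Karp and Shamir [1], they obtained the quadratic upper bound for linear programming independently of Todd. They also proved a quadratic lower bound, under stronger probabilistic assumptions, for the lexicographic artificial vector. This leaves room for other vectors and other rules. Indeed, Pang and Chandrasekaran [13] showed that for certain matrices a vector computed from $M$ gives a linear number of steps for every $q$.

Lower bounds for whole classes of algorithms are known in the worst case. Black [5] and Black and Xue [6] treat all shadow paths. Disser, Loho, Maat and Mosis [8] treat rules that use restricted information. Baligács, Disser and Mosis [4] treat all randomized algorithms on unique sink orientations, which need not come from a matrix. These results do not address averages over sign changes, where Todd's theorem limits what can be true. We know of no published superlinear bound in his model that is independent of the pivot rule.

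Both of our constructions use matrices $\sum_l\varepsilon^l v_lu_l^T$ with very small $\varepsilon$. A basis of size $k$ then sees only about the first $k$ terms, so the algorithm meets the equations one at a time.

In Section 3 this forces the algorithm to chase a random nested sequence of subspaces. The $\sqrt D$ cost of such a chase in dimension $D$ is familiar from Friedman and Linial [9]. We convert distance into pivots by a random hyperplane tessellation, as studied by Plan and Vershynin [14]. In Section 4 the vectors are rows of a Vandermonde matrix, and we use classical alternation arguments for Chebyshev systems [10]. The examples are extremely ill-conditioned, as Todd's model permits, and we claim nothing about well-conditioned data.

Section 2 defines the two classes. Sections 3 and 4 prove the two theorems. Section 5 shows that some restriction on information is necessary.

## 2. The two classes of algorithms

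Write $F=[q,M]$, where $q$ is column $0$. We call a distribution *admissible* if it has the following two properties.

**(a)** With probability one, every minor of $F$ is nonzero. For linear programs we require this of $[A,b]$ and $[A^T,c]$ instead.

**(b)** The map $(q,M)\mapsto(Sq,SMS)$ preserves the distribution for each diagonal $S$ with diagonal entries $\pm1$.

These imply the hypotheses of Theorems 1 and 2 of [15], respectively. We say that $K\subseteq\{1,\dots,n\}$ *fits* a solution $(w,z)$ if $z_j=0$ for $j\notin K$ and $w_j=0$ for $j\in K$.

### Local algorithms

Let $M$ be positive definite. Each $K$ determines a complementary basis, with $z_j$ basic for $j\in K$, and hence a tableau, in which we include the right hand side. Call $K$ *feasible* if some $z\ge0$ supported in $K$ has $(Mz+q)_j=0$ for all but at most one $j\in K$.

Fix an integer $r\ge1$ and $0<\rho<1$. An *$(r,\rho)$-local algorithm* produces sets $K_0=\emptyset,K_1,K_2,\dots$, changing one index at each step. On reaching $K_i$ it is shown every minor of order at most $r$ of that tableau, each multiplied by an independent uniform factor from $[1-\rho,1+\rho]$. This is its only access to the instance. It may know the distribution, remember everything, randomize and compute without limit. It *succeeds in $T$ steps* if $K_0,\dots,K_T$ are feasible and $K_T$ fits the solution.

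Signs are reported exactly, so ratio tests are exact once $r\ge2$. On nondegenerate positive definite problems, Todd's algorithm is that of Van der Heyden [16]; see [15, Section 2]. It drives one negative $w_i$ to zero at a time by ratio tests, so it is $(2,\rho)$-local. The class also contains the principal pivoting method of [7] and the active set method of [11], with any entering rule based on the readings.

### Relaxation methods

Let $M$ be positive definite or of the form (2). A *relaxation* is a continuous curve $d:[0,1]\to\mathbb R^n_+$ with $d(1)=0$. A *trace* of it with $T$ steps consists of sets $K_0=\emptyset,\dots,K_T$ and times $t_0=0,t_1,\dots,t_{T+1}\in[0,1]$ such that:

1. for every $t$ in the closed interval between $t_i$ and $t_{i+1}$, the set $K_i$ fits a solution of $(q+d(t),M)$;
2. $K_{i-1}$ and $K_i$ differ in one index and fit a common solution at time $t_i$;
3. either $t_{T+1}=1$, or $K_T$ contains the support of a *ray*, that is, a nonzero $z\ge0$ with $Mz\ge0$ and $z^TMz=0$.

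Lemke's algorithm with any artificial vector $d>0$ produces a trace of $d(t)=(1-t)\lambda d$, for large $\lambda$. The sets $K_i$ correspond to the edges of its path. This includes the self-dual simplex method under every scaling, and Todd's algorithm under every ordering. Polygonal curves give methods that bring in constraints or variables parametrically, singly or in blocks, in a prescribed order.

## 3. The analysis for local algorithms

**Theorem 1.** *There is an absolute constant $\gamma>0$ with the following property. For every $r$ and $\rho$ and every $n\ge n_0(r)$, there is an admissible distribution with $M$ symmetric positive definite on which every $(r,\rho)$-local algorithm has probability at most $1/10$ of succeeding within*
$$\frac{\gamma\,n^{4/3}}{r\,(\log n)^{5/3}}$$
*steps.*

Partition $\{1,\dots,n\}$ into $N=\lfloor n/(3\log_2n)\rfloor$ groups, each of size at least $2\log_2n$. Let $g(j)$ be the group of $j$, and put $g(0)=0$. The *level* $\lambda(K)$ is the number of groups that meet $K$.

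Let $G$ be a standard Gaussian matrix with rows $1,\dots,N$ and columns $0,\dots,N$. Put
$$\Gamma=G^T\operatorname{diag}(\varepsilon,\dots,\varepsilon^N)\,G,\qquad \eta=\varepsilon^{n^2},\qquad\zeta=\varepsilon^{2n^3}.$$
With independent uniform signs $s_1,\dots,s_n$ and $s_0=1$, define
$$F_{ij}=s_is_j\Big(\Gamma_{g(i)g(j)}+\eta\,\mathbf 1_{i=j}+\frac{\zeta}{i+j}\Big),\qquad1\le i\le n,\quad0\le j\le n. \tag{3}$$

The distribution is sign-invariant, and $M$ is symmetric positive definite for small $\varepsilon$. All minors of the Cauchy matrix $(1/(i+j))$ are nonzero. Hence, for small $\varepsilon$, each minor of $F$ is nonzero at $G=0$, and so is nonzero almost surely. Thus the distribution is admissible.

In Lemmas 1 and 2, the quantities $n$, $G$ and $s$ are fixed and $\varepsilon\to0$.

**Lemma 1.** *For almost every $G$, each minor of order at most $r$ of the tableau of $K$ equals $v(1+o(1))$, where $v$ depends only on $\varepsilon$, $s$ and the first $\lambda(K)+r$ rows of $G$.*

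*Proof.* By Cramer's rule, such a minor is either identically zero or equal to $\pm\det F_{IJ}/\det M_{KK}$, where $|J\setminus K|\le r$. It therefore suffices to show that the leading term of any $\det F_{IJ}$ involves only the first $|g(J)|$ rows of $G$.

Expand this determinant in $\zeta$ and $\eta$. The coefficient of $\zeta^a\eta^b$ is a fixed linear combination of minors of order $h=|I|-a-b$ of the matrix $(\Gamma_{g(i)g(j)})_{i\in I,j\in J}$. By the Cauchy–Binet formula, it has the form
$$\sum_{|H|=h}\varepsilon^{\sum_{l\in H}l}\,\phi_{ab}(G_H).$$
Here $G_H$ consists of the rows indexed by $H$, and the polynomial $\phi_{ab}$ does not depend on $H$. It vanishes identically if $h>\min(|g(J)|,N)$, since each minor then has a repeated row or column. For $(a,b)=(|I|,0)$ it is a nonzero constant.

Take the lexicographically least $(a,b)$ with $\phi_{ab}\not\equiv0$. Almost surely $\phi_{ab}(G_{\{1,\dots,h\}})\ne0$. By the choice of $\eta$ and $\zeta$, the corresponding term has strictly the lowest order in $\varepsilon$. ∎

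A *witness* for $K$ is a unit vector $y=(y_0,\dots,y_N)$ such that:

- $y$ is supported in $\{0\}\cup g(K)$;
- the first $\lambda(K)-1$ rows of $G$ annihilate $y$;
- for all groups $u$ but at most one, if $y_u\ne0$ then $s_j=\operatorname{sgn}y_u$ for every $j\in K$ in group $u$.

This notion does not involve $\varepsilon$.

**Lemma 2.** *For almost every $G$ and all sufficiently small $\varepsilon$, every feasible set has a witness. If each group contains both signs, then every set that fits the solution has level $N$.*

*Proof.* We may assume that all minors of $G$ are nonzero. For $z\ge0$ put $y_0=1$ and $y_u=\sum_{g(j)=u}s_jz_j$.

There are finitely many sets, so it suffices to find a witness for a set $K$ that is feasible along a sequence $\varepsilon\to0$, with a fixed exceptional index $j_0$. For $j\in K\setminus\{j_0\}$,
$$s_j(\Gamma y)_{g(j)}+\eta z_j=O\big(\zeta(1+|z|)\big). \tag{4}$$
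Also $z_{j_0}\le|y|+\sum_{j\ne j_0}z_j$. Together these give $|z|=O(|y|/\eta)$, so the right side of (4) is $o(\eta|y|)$.

Let $u\ne g(j_0)$ be a group containing $n_u\ge1$ members of $K$. Multiplying (4) by $s_j$ and summing over these members gives
$$(\Gamma y)_u=-\eta\,y_u/n_u+o(\eta|y|),\qquad\text{and hence}\qquad s_jz_j=y_u/n_u+o(|y|). \tag{5}$$
With $k=\lambda(K)$, the first equation yields
$$\sum_{l<k}\varepsilon^l(Gy)_l\,G_{lu}=O(\varepsilon^k|y|)$$
for $k-1$ groups $u$. This system is nonsingular, so $(Gy)_l=O(\varepsilon|y|)$ for $l<k$. By the second equation in (5) and $z\ge0$, any limit point of $y/|y|$ is a witness.

For the last assertion, let $Gy^*=0$ with $y_0^*=1$. No entry of $y^*$ is zero. If each group contains both signs, then $y^*$ arises from a fixed $z^*\ge0$.

The solution of (1) minimizes $z^TMz+2q^Tz+\Gamma_{00}$ over $z\ge0$. This function equals
$$y^T\Gamma y+\eta|z|^2+O\big(\zeta(1+|z|^2)\big),$$
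and it is $O(\eta)$ at $z^*$. At the solution we therefore have $|Gy|^2=O(\eta/\varepsilon^N)$. So $y\to y^*$, and the support of the solution meets every group. ∎

**Lemma 3.** *There is a constant $C$ such that the following holds. Let $L$ be a uniformly random $D$-dimensional subspace of $\mathbb R^{N+1}$, and let $0<\alpha\le1$ satisfy $\alpha N\ge CD\log N$. With probability tending to one as $N\to\infty$, all unit vectors $y,y'\in L$ with $|y-y'|\ge\alpha$ have $y_uy'_u<0$ for at least $\alpha N/30$ indices $u$.*

*Proof.* Represent $L$ as the range of an $(N+1)\times D$ Gaussian matrix $\Phi$. Since $D=o(N)$, its condition number is at most $2$ with probability tending to one. Write $y$ and $y'$ as positive multiples of $\Phi\xi$ and $\Phi\xi'$, with $\xi,\xi'$ unit vectors. Then $|y-y'|\le4|\xi-\xi'|$. The double wedge $\{f:(f^T\xi)(f^T\xi')<0\}$ therefore has Gaussian measure at least $\alpha/(4\pi)$.

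We use the relative Vapnik–Chervonenkis inequality [3]. Suppose that a family of sets cuts out at most $\Pi$ subsets of any $2N'$ points, and draw $N'$ independent samples. Then the probability that some set of measure at least $\omega$ receives less than half its expected number of samples is at most $4\Pi e^{-\omega N'/16}$.

For double wedges, $\Pi=N^{O(D)}$. Applying the inequality to the $N'=N+1$ rows of $\Phi$ proves the lemma. ∎

**Proof of Theorem 1.** Define the *ideal run* of an algorithm by replacing each minor by its leading term $v$ from Lemma 1 before applying the random factor. Stop both the real and the ideal run after $n^2$ steps.

The number of readings is bounded independently of $\varepsilon$. For almost every $G$, the total variation distance between each real reading and its ideal version tends to zero. By dominated convergence and Lemma 2, we can fix $\varepsilon$, independently of the algorithm, so that the following holds with probability at least $0.99$: the two runs coincide under a suitable coupling, and the conclusions of Lemma 2 hold.

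Choose $\kappa>0$ so that a standard Gaussian $2\times2$ matrix has least singular value at least $\kappa$ with probability $1/2$. Put
$$D=\lfloor\gamma_1(N/\log N)^{2/3}\rfloor,\qquad\alpha=\frac{\kappa}{3\sqrt D},$$
where the constant $\gamma_1$ is small enough for Lemma 3 to apply. Let $L$ be the null space of the first $N+1-D$ rows of $G$. Define
$$k_i=N+2-D+i(r+2),\qquad0\le i\le i_*=\Big\lfloor\frac{D-2}{r+2}\Big\rfloor.$$

Let $K^i$ be the first set of level $k_i$ in the ideal run. Its witnesses lie in the plane $W_i\subseteq L$ of vectors supported in $\{0\}\cup g(K^i)$ and annihilated by the first $k_i-1$ rows. If this level is not reached, let $W_i$ be any plane in $L$, chosen as a function of $L$.

Condition on $s$, on the random factors and on the algorithm's random choices. The set $K^i$ is chosen from readings at levels below $k_i$. By Lemma 1, $W_i$ is therefore a function of the first $k_i+r-1$ rows.

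For $i<i_*$, let $H_i$ consist of rows $k_i+r$ and $k_i+r+1$. Call $i$ *good* if $|H_iy|\ge\kappa|y|$ for all $y\in W_i$. Given the earlier rows, this has probability $1/2$, so these events are independent. With probability tending to one as $n\to\infty$, all of the following hold:

- at least $i_*/3$ indices are good;
- every $H_i$ has norm at most $3\sqrt D$ on $L$ (its rows are independent of $L$);
- $L$ satisfies the conclusion of Lemma 3;
- every group contains both signs.

Suppose that all the events above occur and that the algorithm succeeds within $n^2$ steps. Its level goes from $0$ to $N$ and changes by at most one per step, so it visits every $K^i$ in order. Let $i$ be good, and let $y,y'$ be witnesses for $K^i,K^{i+1}$. Since $k_{i+1}-1=k_i+r+1$, we have $H_iy'=0$. Hence
$$\kappa\le|H_i(y-y')|\le3\sqrt D\,|y-y'|.$$
Thus $y$ and $y'$ have opposite signs in at least $\alpha N/30$ coordinates.

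Discard coordinate $0$ and the two exceptional groups. In each remaining such group, $K^i$ and $K^{i+1}$ have nonempty disjoint parts, so some step between them changes an index of that group. The total number of steps is at least
$$\frac{i_*}{3}\Big(\frac{\alpha N}{30}-3\Big)=\Omega\Big(\frac{N\sqrt D}{r}\Big)=\Omega\Big(\frac{n^{4/3}}{r(\log n)^{5/3}}\Big).\qquad∎$$

## 4. The analysis for relaxation methods

We treat two cases together. In the *definite case*, $M$ is symmetric positive definite and $\mu=n$. In the *linear programming case*, the data have the form (2) and $\mu=\min(m,p)$. As in [15], we do not condition on the program having an optimal solution.

**Theorem 2.** *There are absolute constants $\gamma>0$ and $\mu_0$ such that, in either case and for all dimensions with $\mu\ge\mu_0$, some finitely supported admissible distribution has the following property. Assign to each matrix $M$ any family of at most $e^{\gamma\mu}$ relaxations. Then, with probability at least $1-e^{-\gamma\mu}$, every trace of every relaxation in the family has at least $\gamma\mu^2$ steps.*

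Take independent uniform signs $s_j$, $s'_i$ and $\sigma_l$. For $1\le l\le n+1$ put
$$U_{lj}=s_j\,j^{\,l-1},\qquad V_{li}=s'_i\,i^{\,l-1},\qquad\beta_l=\sigma_l(4n^2)^l,$$
and let $\Lambda=\operatorname{diag}(\varepsilon,\dots,\varepsilon^{n+1})$. In the definite case $j\le n$, and
$$M=U^T\Lambda U,\qquad q=-U^T\Lambda\beta.$$
In the linear programming case $i\le m$ and $j\le p$, and
$$A=V^T\Lambda U,\qquad b=V^T\Lambda\beta,\qquad c=U^T\Lambda\beta.$$
Both distributions are sign-invariant, and $M$ is independent of $\sigma$.

The growth of $\beta$ has the following consequence. Let $\pi(\xi)=\sum_{l\le k}\pi_l\xi^{l-1}$, where $k\le n+1$, $\pi_k=\pm1$ and all roots lie in $[0,n+1]$. Then
$$\operatorname{sgn}\sum_l\pi_l\beta_l=\pi_k\sigma_k. \tag{6}$$
Indeed, the terms with $l<k$ total at most $|\beta_k|\big((1+\frac{n+1}{4n^2})^n-1\big)<|\beta_k|$ in absolute value.

Now expand any minor of order $k$ occurring in (a) by the Cauchy–Binet formula. The coefficient of $\varepsilon^{k(k+1)/2}$ is, up to sign, a product of Vandermonde determinants, possibly multiplied by a sum of the form (6). It is nonzero, so both distributions are admissible for small $\varepsilon$.

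A set $Z$ of column indices, listed in increasing order, splits into maximal *runs* on which $s_j$ is constant. Let $a(Z)$ be the number of runs. The *label* of $j\in Z$ is the number of its run, counted from the left.

For a sign $\theta$, say that $Z$ *contains* $(k,\theta)$ if it has $k$ elements whose signs alternate and end with $\theta$. Otherwise $Z$ *lacks* $(k,\theta)$. Lacking means that $a(Z)<k$, or that $a(Z)=k$ and the last sign is $-\theta$. Every set contains $(0,\theta)$. A polynomial $P$ *agrees with* $Z$ if $s_jP(j)\ge0$ for all $j\in Z$. We use the same terms for sets of rows, with $s'$ in place of $s$.

**Lemma 4.**

*(i) Let $P\ne0$ have degree at most $k-1$, and let its coefficient of $\xi^{k-1}$ be zero or of sign $-\theta$. If $P$ agrees with $Z$, then $Z$ lacks $(k,\theta)$. In particular, $a(Z)\le\deg P+1$.*

*(ii) Let $(x,x_0)\ge0$ be nonzero, let $X=Ux-x_0\beta$, and suppose that $X_l=0$ for $l<k$, where $k\le n+1$. Suppose that $\operatorname{supp}x$ lacks $(k,\theta)$, and that $\theta=\sigma_k$ or $x_0=0$. Then $\theta X_k<0$.*

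*Proof.* (i) Suppose that $Z$ contains $(k,\theta)$. The divided difference of $P$ at these $k$ points equals its coefficient of $\xi^{k-1}$. After multiplication by $\theta$, it is a sum of nonnegative terms and is at most zero. So $P$ has $k$ zeros, a contradiction.

(ii) There is a polynomial $\pi$ as in (6) with $\pi_k=-\theta$ and $s_j\pi(j)>0$ on $\operatorname{supp}x$. To obtain it, put one root between each pair of consecutive runs. If there are fewer than $k$ runs, add factors $\xi$ or $n+1-\xi$ to reach the required degree and leading sign. Then
$$-\theta X_k=\sum_{l\le k}\pi_lX_l=\sum_jx_js_j\pi(j)-x_0\sum_l\pi_l\beta_l,$$
and this is positive by (6). ∎

For a set $K$, let $Z(K)$ be its set of $x$-indices; in the definite case $Z(K)=K$. Let $\nu$ be the number of runs of the whole sequence $s$. In the linear programming case, let $\nu$ be the smaller of the numbers of runs of $s$ and $s'$.

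**Lemma 5.** *For all sufficiently small $\varepsilon$, the following statements hold for all signs and all $d\ge0$. Let $K$ fit a solution of $(q+d,M)$, and put $Z=Z(K)$.*

*(i) If $Z\ne\emptyset$, its last sign is $\sigma_{a(Z)}$. If $K'$ fits the same solution, then $|a(Z(K'))-a(Z)|\le1$.*

*(ii) If $d=0$, or if $K$ contains the support of a ray, then $a(Z)\ge\nu-1$.*

*(iii) Let $\hat q$ arise from any other choice of $\sigma$. Let $\hat K$ fit a solution of $(\hat q+d,M)$, and put $\hat Z=Z(\hat K)$. Then $|a(Z)-a(\hat Z)|\le3$.*

*(iv) In (iii), let $j\in Z$ and $\hat\jmath\in\hat Z$ have labels $l$ and $\hat l$. If $j\le\hat\jmath$, then $l\le\hat l+5$.*

*Proof.* Suppose that an assertion fails along a sequence $\varepsilon\to0$, with $d$ and the solutions varying. By passing to subsequences, we may assume that all signs, supports and index sets are constant, and that all normalized vectors below converge.

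In the definite case write $x=y=z$ and $V=U$. In both cases put
$$X=Ux-\beta,\qquad Y=Vy-\beta,$$
$$P(\xi)=-\sum_l\varepsilon^lY_l\xi^{l-1},\qquad Q(\xi)=\sum_l\varepsilon^lX_l\xi^{l-1}.$$
The slack complementary to $x_j$ is $d_j-s_jP(j)$. In the linear programming case, the slack complementary to $y_i$ is $d'_i-s'_iQ(i)$, where $d'$ is the row part of the relaxation. Call an index *tight* if its slack is zero. Since the relaxation is nonnegative, $P$ agrees with the tight columns and $Q$ agrees with the tight rows.

Let $(\bar x,x_0)=\lim\,(x,1)/(1+|x|)$. By Lemma 4(ii) with $k=n+1$, the vector $U\bar x-x_0\beta$ is nonzero. Let $e$ be the position of its first nonzero entry, and let $\theta_x$ be the sign of that entry. Define $y_0$, $f$ and $\theta_y$ from $y$ in the same way. Lemma 4(ii) gives:

> **(A)** $\operatorname{supp}x$ contains $(l,\sigma_l)$ for each $l<e$. It contains $(e,\theta_x)$ if $\theta_x=\sigma_e$ or $x_0=0$. The same holds for $y$, with $f$, $\theta_y$ and $y_0$.

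In any norm on coefficients, $\|P\|=\Omega(\varepsilon^f(1+|y|))$, and the terms of $P$ with $l>f$ are $o(\|P\|)$. So $\bar P=\lim P/\|P\|$ has degree at most $f-1$, and its coefficient of $\xi^{f-1}$ is zero or of sign $-\theta_y$. Likewise $\|Q\|=\Omega(\varepsilon^e(1+|x|))$, and $\bar Q=\lim Q/\|Q\|$ has degree at most $e-1$, with coefficient of $\xi^{e-1}$ zero or of sign $\theta_x$. Lemma 4(i) gives:

> **(B)** The tight columns lack $(f,\theta_y)$. In the linear programming case, the tight rows lack $(e,-\theta_x)$.

*Proof of (i).* We claim that if $\operatorname{supp}y$ contains $(l,\sigma_l)$, then so does $\operatorname{supp}x$. This is trivial in the definite case. In the other case, (B) forces either $l<e$, or $l=e$ and $\theta_x=\sigma_e$. Then (A) proves the claim.

It follows from (A) that $\operatorname{supp}x$ contains $(f-1,\sigma_{f-1})$. Also $\theta_y=-\sigma_f$, since otherwise $\operatorname{supp}x$ would contain $(f,\theta_y)$, contrary to (B). The set $Z$ lies between $\operatorname{supp}x$ and the tight columns, so it contains $(f-1,\sigma_{f-1})$ and lacks $(f,-\sigma_f)$. This proves (i). Together with (A), it also gives
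$$f-1\le a(Z)\le f,\qquad e-1\le a(Z). \tag{7}$$

*Proof of (ii).* If $d=0$, then $-\bar P$ agrees with the set of all columns. Hence $\nu\le f\le a(Z)+1$.

Rays occur only in the linear programming case. Let $(y^*,x^*)$ be a ray supported in $K$. Suppose that $x^*\ne0$, and normalize it. By Lemma 4(ii) with $x_0=0$, the limit of $Ux^*$ has a nonzero entry among its first $a(Z)$ entries. So the normalized limit of $-\sum_l\varepsilon^l(Ux^*)_l\xi^{l-1}$ has degree less than $a(Z)$. Since $Ax^*\le0$, it agrees with the set of all rows, and therefore $\nu\le a(Z)$.

If $y^*\ne0$, the same argument with $A^Ty^*\ge0$ gives $\nu\le a(\operatorname{supp}y^*)$. The rows in this support are tight. By (B) and (7), $\nu\le e\le a(Z)+1$.

*Proof of (iii).* At least one of $x_0,y_0$ is positive. In the definite case this is immediate from (A) and (B). In the other case, $x_0=y_0=0$ would give $e=f$, $\theta_x\ne\theta_y$ and $\theta_y\ne-\theta_x$, which is impossible.

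Mark the quantities of the second solution with hats. Both $\operatorname{supp}\hat x$ and $\operatorname{supp}\hat y$ have at least $\hat f-1$ runs. Suppose that $\hat f\ge f+3$. By (7), $\hat f-1>\max(e,f)$.

Assume first that $\hat y_0>0$, so that $\hat y$ is bounded. The normalized limit of $\hat P$ agrees with $\operatorname{supp}\hat x$, so its degree is at least $\hat f-2$. Therefore
$$\|\hat P\|=O(\varepsilon^{\hat f-1})=o(\|P\|).$$
On $\operatorname{supp}\hat x$ we have $s_jP(j)\le d_j=s_j\hat P(j)$. Hence $-\bar P$ agrees with this set, which forces $\hat f-1\le f$, a contradiction.

If instead $\hat y_0=0$, we are in the linear programming case and $\hat x_0>0$. The same argument with $Q$, $\hat Q$ and $\operatorname{supp}\hat y$ gives $\hat f-1\le e$, again a contradiction. So $\hat f\le f+2$, and (iii) follows from (7) and symmetry.

*Proof of (iv).* Divide $P$ and $\hat P$ by the larger of their norms, and let $P_*$ and $\hat P_*$ be the limits. They are not both zero. By (7), their degrees are at most $k=\max(a(Z),a(\hat Z))$.

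If $P_*=\hat P_*$, then $R=P_*$ agrees with both $Z$ and $\hat Z$. Otherwise put $R=P_*-\hat P_*$. Because the two solutions use the same $d$, the polynomial $R$ agrees with $Z$ and $-R$ agrees with $\hat Z$. In both cases $R\ne0$.

Choose one point not exceeding $j$ from each of the first $l$ runs of $Z$. Then choose one point from each run of $\hat Z$ after run $\hat l$. After dropping at most one point, we obtain an increasing sequence on which $R$ weakly alternates in sign. By Lemma 4(i), applied with these alternating signs,
$$l+a(\hat Z)-\hat l-1\le k+1.$$
Since $k\le a(\hat Z)+3$, we get $l\le\hat l+5$. ∎

Part (i) says that $\sigma$ dictates at which end each new run appears. Part (iv) says that $d$ fixes the positions of the runs, up to a bounded shift, regardless of $\sigma$. When these two requirements conflict, a constant fraction of the runs must be replaced.

**Proof of Theorem 2.** Fix $\varepsilon$ small enough for admissibility and for Lemma 5. Except with probability $e^{-\Omega(\mu)}$, we have $\nu\ge\mu/3$. Condition on such signs $s,s'$. This fixes $M$ and its family of relaxations. Consider one relaxation $d$ in the family that has a trace for at least one $\sigma$.

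For $4\le k\le\nu-1$, let $\tau_k$ be the first time at which, for some $\sigma$, some $K$ with $a(Z(K))\ge k$ fits a solution. Such times exist by Lemma 5(ii). There is a first one because complementary cones are closed. It is positive by Lemma 5(iii), since $\emptyset$ fits a solution at time $0$.

In any trace, for any $\sigma$, let $i(k)$ be the least $i$ with $t_{i+1}\ge\tau_k$. It exists by Lemma 5(ii) and is nondecreasing in $k$. The set $K_{i(k)}$ fits a solution at $\tau_k$ and also one at an earlier time. By Lemma 5(iii) and the definition of $\tau_k$,
$$k-3\le a(Z(K_{i(k)}))\le k-1. \tag{8}$$
Call the steps from $K_{i(k)}$ to $K_{i(k+18)}$ *window $k$*. We use the multiples $k$ of $18$ in $[\nu/2,\nu-19]$. These give $\Omega(\mu)$ disjoint windows.

Put $\chi_l=1$ if $\sigma_l=\sigma_{l-1}$, and $\chi_l=0$ otherwise. These are independent uniform bits. By Lemma 5(i), a step changes the number of runs by at most one, so runs appear and disappear only at the two ends. Moreover, when the number changes between $l-1\ge1$ and $l$, the change occurs at the left end exactly when $\chi_l=1$.

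Suppose that an index remains in the set while the number of runs goes from $a$ to $a'\ge a$. Its label then increases by $\sum_{a<l\le a'}\chi_l$. By (8), the increase over window $k$ is

- at least $16$ if $\chi_k=\dots=\chi_{k+15}=1$;
- at most $4$ if $\chi_k=\dots=\chi_{k+15}=0$.

Take any trace whose $\sigma$ has the first pattern and any trace whose $\sigma$ has the second. Say that a run present at the start of the window *survives* if one of its members stays in the set throughout the window.

Let $1\le l\le k-9$. Suppose that run $l$ survives in the first trace through the index $j$, and that run $l+6$ survives in the second through $\hat\jmath$. Lemma 5(iv) at time $\tau_k$ shows that $j<\hat\jmath$. At time $\tau_{k+18}$, the label of $j$ is at least $l+16$ and the label of $\hat\jmath$ is at most $l+10$. This contradicts Lemma 5(iv).

Each run that does not survive accounts for a separate step. So the two traces together take at least $k-9$ steps in window $k$. Since the traces were arbitrary, one of the two patterns is *expensive*: every trace with that pattern takes at least $(k-9)/2=\Omega(\mu)$ steps in this window.

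Each window has its expensive pattern with probability $2^{-16}$, independently of the other windows. By the Chernoff bound, there is an absolute constant $\gamma'>0$ such that, except with probability $e^{-\gamma'\mu}$, every trace of $d$ has at least $\gamma'\mu^2$ steps. A union bound over the family, with $\gamma$ sufficiently small, completes the proof. ∎

## 5. The role of information

Both theorems limit what the algorithm knows. The following elementary observation shows that, for symmetric positive definite problems, some such limit is necessary.

**Proposition.** *If $M$ is symmetric positive definite and all minors of $[q,M]$ are nonzero, then under some ordering of the indices the lexicographic Lemke algorithm takes at most $n$ steps.*

*Proof.* Let $z^K$ minimize $\psi(z)=z^TMz+2q^Tz$ among vectors supported in $K$. Suppose that $K\ne\emptyset$ and that $z^K$ is positive on $K$. Choose $i\in K$ to minimize $\psi(z^{K\setminus\{i\}})$.

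The open ellipsoid $\{z\in\mathbb R^K:\psi(z)<\psi(z^{K\setminus\{i\}})\}$ contains $z^K$ and meets no coordinate hyperplane. Its closure therefore lies in the nonnegative orthant. Thus $z^{K\setminus\{i\}}\ge0$, and by nondegeneracy this vector is positive on $K\setminus\{i\}$.

Starting from the support of the solution, we obtain a chain of such sets down to $\emptyset$. Order the indices as they enter this chain, and put the other indices last. Each stage of the algorithm then follows the segment between two consecutive vectors $z^K$ without being blocked. ∎

So Theorem 1 measures the cost of finding a short path, since one always exists. In the definite case of Theorem 2, the number $e^{\gamma n}$ of relaxations cannot be raised to $n!$.

For relaxation methods with the dependence on the data allowed in Theorem 2, Todd's exponent $2$ is exact. For local algorithms, the best exponent lies between $4/3$ and $2$, and we have not determined it. We have also not proved an analogue of Theorem 1 for linear programs.
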